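# Strong Interference in General Networks: A Short Proof by Passing to Subcodes

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani proved that if a memoryless single-hop network satisfies a chain of more-capable conditions at every receiver, then the capacity region does not shrink when each receiver must decode all the messages of its connected transmitters. We give a short proof of this theorem that uses no inner or outer bound on the capacity region. Under the same conditions, and with the same average error criterion, we show that every reliable sequence of codes has subcodes of the same asymptotic rates in which all the connected messages are decoded. One entropy recursion shows that each receiver can confine these messages to a list of subexponential size, and deleting message values at random removes the false entries. The argument covers general alphabets, arbitrary constraints on individual codewords, and Gaussian networks with power averaged over the messages.**

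## I. INTRODUCTION

When can a receiver decode its interference at no cost in rate? For the two-user Gaussian interference channel, answers were given by Carleial [3], Sato [4], and Han and Kobayashi [5]. In the strong interference regime of that channel there is a direct explanation. A receiver that knows its own message can simulate the other receiver's output, so any good code already lets it decode both messages. For discrete channels, strong interference is a condition on mutual informations, and such a simulation need not exist. Costa and El Gamal [6] treated this case by proving an outer bound that matches an achievable region.

Farsani [1, Th. 11] extended the result to any number of transmitters and receivers and any assignment of messages; see also [2]. His proof also matches two bounds. The one-letter conditions are extended to dependent inputs, and then to blocks by the Csiszár–Körner identity. For every receiver and every subset of its connected messages, a sum of Fano bounds is merged into one mutual information. The resulting constraints are single-letterized and matched with the coding theorem for multiple access channels with common messages. This is the only proof of the general theorem that we know. Its block inequality can be shortened by a textbook argument [8], but that leaves the later steps in place.

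In this paper we return to the direct explanation. It holds under Farsani's conditions once we allow each message to lose $o(n)$ bits, where $n$ is the block length. The proof has two steps:

1. In any good code, the entropy of a receiver's connected messages given its output is $o(n)$.
2. Any code with this property has a subcode, of the same asymptotic rates, in which those messages are decoded.

No partial sum-rate constraint, single-letterization or multiple access coding theorem is needed. The conclusion is also stronger, because it concerns every good code.

The ingredients have earlier sources. The order in which messages and receivers are visited in the first step is Farsani's. Lemma 1 below is the known tensorization of the more-capable order of Körner and Marton [7], of which conditional versions appear in [6] and [1, Lemma 3]. We prove it by the known device of replacing one output at a time; see [8] and [9, Prop. 2.4]. For a single sender, Körner and Marton related the more-capable order to subcodes, and Ahlswede and Dueck [10] used subcodes to reduce the error probability. Kougang-Yombi and Hązła [9] pass from small conditional entropy, through a channel comparison, to list decoding. Random expurgation of a list code is likewise a standard idea. Our contribution is to combine these ideas into a proof of the network theorem. We expurgate the *message sets*, which preserves the structure of all the encoders and serves all the receivers at once.

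Section II gives the model and two lemmas, and Section III completes the proof. Section IV recovers the single-letter region [1, Eq. (223)] by the classical argument; the proof of the theorem does not use it.

## II. PRELIMINARIES

The network has $K_1$ transmitters, $K_2$ receivers and $K$ messages. Transmitter $i$ knows the messages indexed by $E_i\subseteq[1:K]$, and receiver $j$ wants those indexed by $F_j\subseteq[1:K]$. A memoryless channel without feedback maps $X=(X_1,\dots,X_{K_1})$ to $Y=(Y_1,\dots,Y_{K_2})$. The alphabets are standard Borel spaces, so discrete and Gaussian networks are included. We write $M_S=(M_k)_{k\in S}$ and $Y_A=(Y_a)_{a\in A}$. Logarithms are to base 2.

A length-$n$ code has independent messages $M=(M_1,\dots,M_K)$, with $M_k$ uniform on $[1:N_k]$, and deterministic encoders $X_i^n=X_i^n(M_{E_i})$. Let $\epsilon_n$ be the probability that some receiver $j$ decodes $M_{F_j}$ incorrectly. A sequence of codes *achieves* $R=(R_1,\dots,R_K)$ if $\epsilon_n\to0$ and $\frac1n\log N_k\to R_k$ for all $k$. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

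A *subcode* restricts each message to a subset $T_k\subseteq[1:N_k]$, on which it is uniform. It keeps the encoders and may change the decoders.

***Definition 1:*** **Connected Messages**

*The transmitters connected to receiver $j$ are those on whose inputs the law of $Y_j$ given $X$ depends. Let $C_j$ be the union of their sets $E_i$, and let $U_j=[1:K]\setminus C_j$. We denote by $\mathcal C^*$ the capacity region when each receiver $j$ must decode all of $M_{C_j}$.*

As in [1], we assume $F_j\subseteq C_j$, so that $\mathcal C^*\subseteq\mathcal C$. The network has *strong interference* if $\mathcal C^*=\mathcal C$. For every code, the law of $Y_j^n$ given $M$ depends only on $M_{C_j}$. Hence

$$M_{U_j}\ \text{ is independent of }\ (M_{C_j},Y_j^n).\tag{1}$$

***Definition 2:*** **Comparison of Groups of Receivers**

*For $S\subseteq[1:K]$, let $X_{[S]}=(X_i:E_i\subseteq S)$ be the inputs of the transmitters whose messages all lie in $S$. For sets of receivers $A$ and $A'$, write $A\preceq_S A'$ if*

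$$I(X;Y_A)\le I(X;Y_{A'})\tag{2}$$

*for every finitely supported law of $X$ under which $X_{[S]}$ is constant.*

As in the lemmas of [1], the test laws here are not subject to the input constraints of the code.

### Two Lemmas

***Lemma 1)*** *If $A\preceq_S A'$, then every code satisfies*

$$H(M\mid M_S,Y_{A'}^n)\le H(M\mid M_S,Y_A^n).$$

*Proof of Lemma 1)* We replace $Y_{A,t}$ by $Y_{A',t}$ for $t=1,\dots,n$ in turn. At step $t$, the rest of the conditioning is $D=(M_S,Y_{A'}^{t-1},Y_{A,t+1}^n)$. The input vector $X_t$ at time $t$ is a function of $M$, and $(M,D)\to X_t\to Y_t$ is a Markov chain. Therefore

$$H(M\mid D,Y_{A,t})-H(M\mid D,Y_{A',t})=I(X_t;Y_{A',t}\mid D)-I(X_t;Y_{A,t}\mid D).$$

Given any value of $D$, the vector $X_t$ is finitely supported and $X_{[S],t}$ is constant. By (2), the right side is nonnegative, so no replacement increases the entropy. ■

The second lemma needs no comparison between receivers.

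***Lemma 2)*** *Suppose that a code satisfies $H(M_{C_j}\mid Y_j^n)\le\eta$ for all $j$, and let $r\ge1$ be an integer. Choose $T_1,\dots,T_K$ independently, with $T_k$ uniform among the subsets of $[1:N_k]$ of size $\lceil N_k/4^r\rceil$. The resulting subcodes have decoders for which the probability that some receiver $j$ decodes $M_{C_j}$ incorrectly, averaged over $T=(T_1,\dots,T_K)$, is at most*

$$K_2\left(\frac\eta r+2^{-r}\right).\tag{3}$$

*Proof of Lemma 2)* Let $p_j(m\mid y)$ be the posterior law of $M_{C_j}$ given $Y_j^n=y$ in the original code. The list

$$L_j(y)=\{m:\ p_j(m\mid y)\ge2^{-r}\}$$

has at most $2^r$ entries. Receiver $j$ looks for a unique entry of $L_j(Y_j^n)$ that lies in $\prod_{k\in C_j}T_k$.

Draw $T$, and then draw $M$ uniformly from $\prod_kT_k$. By symmetry, $(M,Y^n)$ has the same law as in the original code. The nonnegative variable $-\log p_j(M_{C_j}\mid Y_j^n)$ has mean at most $\eta$. By Markov's inequality, the true tuple is missing from the list with probability at most $\eta/r$.

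Now condition on $(M,Y^n)$. This fixes the list and leaves each $T_k$ uniform among the subsets of its size that contain $M_k$. A false entry $m$ has a coordinate $m_k\ne M_k$, and this coordinate lies in $T_k$ with probability

$$\frac{\lceil N_k/4^r\rceil-1}{N_k-1}=\frac{\lfloor (N_k-1)/4^r\rfloor}{N_k-1}\le4^{-r}.$$

Thus some false entry survives with probability at most $2^r4^{-r}=2^{-r}$. Summing over $j$ gives (3). ■

## III. GENERAL INTERFERENCE NETWORKS IN THE STRONG INTERFERENCE REGIME

### III.A) The Main Theorem

***Definition 3:*** **Chain Condition**

*Receiver $j$ satisfies the chain condition if $C_j\setminus F_j$ can be partitioned into nonempty sets $B_1,\dots,B_\lambda$, with $\lambda\ge0$, and sets of receivers $A_1,\dots,A_\lambda$ can be chosen, so that*

$$B_l\subseteq\bigcup_{a\in A_l}F_a\qquad\text{and}\qquad A_l\preceq_{S_l}A_{l+1},\qquad l=1,\dots,\lambda.\tag{4}$$

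*Here $A_{\lambda+1}=\{j\}$, $B_{\lambda+1}=F_j$, and $S_l=U_j\cup B_{l+1}\cup\dots\cup B_{\lambda+1}$ for $0\le l\le\lambda+1$. In particular, $S_0=[1:K]$ and $S_{\lambda+1}=U_j$.*

The hypotheses of [1, Th. 11] imply this condition at every receiver. In the notation of that theorem, take $A_l=j(l)$ and let $B_l$ index $\mathbb M_{j(l)}$. The inclusion in (4) is then [1, Eq. (220)]. Equations (221) and (222) of [1] say that

$$I(X;Y_{A_l}\mid X_{[S_l]})\le I(X;Y_{A_{l+1}}\mid X_{[S_l]}),\qquad l=1,\dots,\lambda,$$

whenever the components of $X_{[S_l]}$ are independent of one another and of the remaining inputs, whose joint law is arbitrary. Taking these components to be constants gives (2). The following theorem therefore contains [1, Th. 11].

***Theorem 1)*** *Suppose that every receiver of a memoryless network satisfies the chain condition.*

*(a) Every sequence of codes achieving $R$ has a sequence of subcodes achieving $R$ in which each receiver $j$ decodes all of $M_{C_j}$. Hence $\mathcal C=\mathcal C^*$, both without input constraints and under any constraints imposed on individual codewords.*

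*(b) For a Gaussian network, $\mathcal C=\mathcal C^*$ also holds under the constraints $\frac1n\sum_t\mathbb E[X_{i,t}^2]\le P_i$, where the expectation is over the messages.*

*Proof of Theorem 1)* (a) Fix a code in the sequence, a receiver $j$, and its chain. Put $h_0=0$ and

$$h_l=H(M\mid M_{S_l},Y_{A_l}^n),\qquad l=1,\dots,\lambda+1.$$

Since $S_{l-1}=S_l\cup B_l$, the chain rule gives

$$\begin{aligned}h_l&=H(M_{B_l}\mid M_{S_l},Y_{A_l}^n)+H(M\mid M_{S_{l-1}},Y_{A_l}^n)\\&\le\Big(1+\epsilon_n\sum_{k\in B_l}\log N_k\Big)+h_{l-1}.\end{aligned}\tag{5}$$

The first term is bounded by Fano's inequality, because the receivers in $A_l$ together decode $M_{B_l}$. The second term is zero for $l=1$. For $l\ge2$ it is at most $h_{l-1}$ by Lemma 1, because $A_{l-1}\preceq_{S_{l-1}}A_l$. Summing (5) and using (1) and $\lambda\le K$, we obtain

$$H(M_{C_j}\mid Y_j^n)=h_{\lambda+1}\le\eta_n\triangleq K+1+\epsilon_n\sum_{k=1}^K\log N_k=o(n).\tag{6}$$

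Apply Lemma 2 with $r=\lceil\sqrt{n\eta_n}\,\rceil$, and call the bound (3) $\delta_n$. Some subcode has error probability at most $\delta_n$. Since $r\to\infty$ and $\eta_n/r\to0$, we have $\delta_n\to0$. Each message loses at most $2r=o(n)$ bits, so the subcodes achieve $R$. They use only codewords of the original codes, so all constraints on individual codewords remain satisfied.

(b) The random subcode of part (a) meets the power constraints on average over $T$, because the law of $M$ is unchanged. It remains to realize this average by one code. Associate with each subcode the vector of its $K_1$ powers and its error probability. By Carathéodory's theorem, the mean vector is a convex combination of $q=K_1+2$ such vectors, with weights $w_1,\dots,w_q$.

Fix an integer $b>q$. Since $\sum_s\lfloor bw_s\rfloor\ge b-q$, we can send $b-q$ independent blocks while using subcode $s$ at most $bw_s$ times. Append $q$ blocks of zeros. This code of length $bn$ meets every power constraint and has error probability at most $b\delta_n\to0$. Other lengths are reached by adding fewer than $b$ zeros. Hence $(1-q/b)R\in\mathcal C^*$, and we let $b\to\infty$. ■

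***Remarks 1:***

1. Part (a) covers peak constraints, per-codeword power constraints and run-length constraints alike. No formula for the constrained capacity region is needed.
2. The proof of part (a) does not use stationarity. It also applies to a time-varying memoryless channel, provided that the same connections and the same chains are valid at every time.

### III.B) Examples

***Example 1:*** **Two Receivers**

Suppose that $K_2=2$ and that every message is wanted by some receiver. Chains with $\lambda\le1$ show that the two conditions

$$\{1\}\preceq_{F_2\cup U_2}\{2\},\qquad\{2\}\preceq_{F_1\cup U_1}\{1\}$$

imply strong interference. This gives the regime of [1, Th. 8], and in particular that of [6].

***Example 2:*** **The $K$-User Interference Channel**

Consider a fully connected network with $E_j=F_j=\{j\}$, and read indices modulo $K$. Suppose that $\{j-1\}\preceq_{\{j\}}\{j\}$ for all $j$. At receiver $j$, take $A_l=B_l=\{j+l\}$ for $l=1,\dots,K-1$. The set $S_l$ contains $j+l+1$, and enlarging $S$ preserves the relation $\preceq_S$. Thus (4) holds, which gives the regime [1, Eq. (216)].

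## IV. THE SINGLE-LETTER DESCRIPTION

The region $\mathcal C^*$ belongs to a compound multiple access problem, whose solution is classical [11], [12]. We include the standard argument so that the formula [1, Eq. (223)] is also proved here.

Write $R_\Omega=\sum_{k\in\Omega}R_k$. Let $\mathcal R$ be the set of nonnegative tuples that satisfy

$$R_\Omega\le I(V_\Omega;Y_j\mid V_{C_j\setminus\Omega},Q)\qquad\text{for all }j\text{ and all }\Omega\subseteq C_j\tag{7}$$

for some law $P_Q\prod_kP_{V_k}\prod_iP_{X_i\mid V_{E_i},Q}$. For Gaussian networks, we also require $\mathbb E[X_i^2]\le P_i$.

***Proposition 1)*** *Consider an unconstrained finite-alphabet network, or a Gaussian network with per-codeword or message-averaged power constraints. Then $\mathcal C^*$ is the closure of $\mathcal R$. If every receiver satisfies the chain condition, then so is $\mathcal C$.*

*Proof of Proposition 1)* Suppose that $R$ is achieved with each receiver $j$ decoding $M_{C_j}$. The symbols of $Y_j^n$ are independent given $M_{C_j}$. Fano's inequality therefore gives, for $\Omega\subseteq C_j$,

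$$nR_\Omega\le I(M_\Omega;Y_j^n\mid M_{C_j\setminus\Omega})+o(n)\le\sum_{t=1}^nI(M_\Omega;Y_{j,t}\mid M_{C_j\setminus\Omega})+o(n).$$

Take $V_k=M_k$, an independent $Q$ uniform on $[1:n]$, and $X_i=X_{i,Q}$. Then (7) holds up to an additive $\gamma_n\ge0$ that tends to zero. The tuple with entries $\max(R_k-\gamma_n,0)$ lies in $\mathcal R$ and tends to $R$.

Conversely, let $R$ satisfy (7). Fix $0<\delta<1/2$ and put $N_k=\lfloor2^{n(1-2\delta)R_k}\rfloor$. Draw $Q^n$, the words $V_k^n(m_k)$, and then the words $X_i^n(m_{E_i})$, independently symbol by symbol from the corresponding factors of the law. Let

$$\imath_{j,\Omega}=\log\frac{dP_{Y_j\mid V_{C_j},Q}}{dP_{Y_j\mid V_{C_j\setminus\Omega},Q}},$$

whose mean is the finite mutual information in (7). Receiver $j$ seeks a unique $m_{C_j}$ for which the sum of $\imath_{j,\Omega}$ over the block exceeds $n(1-\delta)R_\Omega$ for every $\Omega\subseteq C_j$ with $R_\Omega>0$. By the law of large numbers, the true tuple passes with probability tending to one.

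A tuple that is wrong exactly on a nonempty set $\Omega$ can exist only if $R_\Omega>0$. Its words $V_\Omega^n$ are independent of $(Q^n,V^n_{C_j\setminus\Omega},Y_j^n)$, so $\mathbb E\big[2^{\sum_t\imath_{j,\Omega}}\big]\le1$. By Markov's inequality, it passes with probability at most $2^{-n(1-\delta)R_\Omega}$. There are at most $2^{n(1-2\delta)R_\Omega}$ such tuples. Hence the error probability averaged over the codebooks vanishes, and a good deterministic codebook exists.

In the Gaussian case, before fixing the codebook, replace each word $X_i^n$ of energy above $n(1+\delta)P_i$ by the zero word. This alters the transmission with vanishing probability. Then append $\lceil\delta n\rceil$ zeros, so that every codeword meets its power constraint.

Letting $\delta\to0$ gives $R\in\mathcal C^*$. The last assertion follows from Theorem 1. ■

## CONCLUSION

Farsani's strong interference theorem follows from the entropy recursion (5) and one random expurgation. Under the chain conditions, a good code leaves each receiver only $o(n)$ bits of uncertainty about its connected messages, and giving up $o(n)$ bits of each message removes that uncertainty. The optimality of decoding the interference can thus be proved without computing the capacity region.
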